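# Exact Tree SHAP Values from Symmetry and Local Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lundberg, Erion and Lee showed that the SHAP values of a tree ensemble can be computed exactly in $O(TLD^2)$ time and $O(D^2+M)$ memory. Existing proofs evaluate Shapley's weighted sum, either by counting subsets of each size or by converting it to an integral. Here we give a proof that does neither. When a leaf's contribution is multiplied by one more factor, symmetry determines the differences between the new SHAP values, and local accuracy determines their sum. The resulting two-line recurrence proves the theorem with $O(D+M)$ memory. Running it backwards also recovers the later $O(TLD)$ bound and gives all SHAP interaction values in $O(TLD^2)$ time.

## 1 Introduction

SHAP values divide a model's prediction among its input features [1]. Their definition ranges over all subsets of the features, so it is not evident that they can be computed for a large model. The main result of Lundberg, Erion and Lee [2] is that for tree ensembles they can. Consider $T$ binary trees over $M$ features, each with at most $L$ leaves and depth at most $D$, where $D\ge1$.

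**Theorem 1 ([2, Section 3.2]).** *For any input $x$, the SHAP values of the ensemble, defined by Equations 1 and 2 below, can be computed exactly in $O(TLD^2)$ time and $O(D^2+M)$ memory.*

As in [2], arithmetic operations have unit cost, the stored model does not count as working memory, and the time to set the output array to zero is omitted. A feature may be tested any number of times along a path.

The algorithm of [2] carries a table of subset weights down the tree and converts it into attributions at each leaf. We show that the attributions can be updated directly, with no table and no conversion. This gives a different algorithm for the same numbers, and its correctness comes from the identity

$$s_k+c_k=(s_k+c_i)+(c_k-c_i).$$

The contribution is the simpler proof. We claim no new complexity bounds.

We first review current proofs and the properties of SHAP values that we need. We then prove Theorem 1 in Sections 3.1 and 3.2, reverse the recurrence to obtain the faster bound and the interaction values, and finish with examples and a comparison.

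## 2 Current proofs for tree ensembles

The proofs we know begin by writing the model as a sum over leaves, with each term a product of one factor per feature. We keep this step. They then evaluate the Shapley sum for such a product in one of three ways:

1. **Subset sizes.** The original algorithm [2] stores one weight for each subset size. It extends this table along a path, and undoes one extension for each feature at a leaf. Yang [3] gives a detailed analysis.
2. **Polynomials.** Yu et al. [4] encode the table as a polynomial, divide out one factor at a time, and pair the quotient with reciprocal binomial coefficients. With telescoping and interpolation they reach $O(TLD)$ time, a bound also obtained by Karczmarz et al. [5]. Guha [6] replaces division by divide and conquer, and proves Theorem 1 with $O(D+M)$ memory.
3. **Integrals.** Li et al. [7], Wettenstein et al. [8] and Mohammadi et al. [9] use Owen's integral formula [10] and evaluate it by Gauss–Legendre quadrature. These arguments and that of [6] are the simplest we know.

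Products have also been studied apart from trees [11, 12]. In particular, Wei and Wei [13] give an "anchor-and-propagate" scheme that computes all values of an $n$-player product game in $O(n^2)$ time. We have not examined its details, and claim no priority over it for Lemma 1 below.

Two older ideas lie behind our argument. Shapley [14] found the value of a unanimity game from symmetry and the known total, which is the case $c_i=0$ below. Recovering values from their pairwise differences and their total is also a known device, used for estimation by Jia et al. [15]. The point here is that, for a leaf, those differences are multiples of the values already computed for one factor fewer.

### 2.1 SHAP values and four of their properties

Let $N$ be the set of features. For an edge $e$ from a node to its child, let

- $d_e$ be the feature tested at the node;
- $h_e$ be $1$ if that test sends $x$ along $e$, and $0$ otherwise;
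- $\rho_e$ be the child's cover (its number of training samples) divided by the node's cover.

Given a set $S\subseteq N$ of observed features, Algorithm 1 of [2] sends unit weight down from each root. It multiplies the weight by $h_e$ when $d_e$ is observed and by $\rho_e$ otherwise. With leaf values $v_\ell$, its output is

$$f_x(S)=\sum_{\text{leaves }\ell}v_\ell\prod_{e\text{ on the path to }\ell}\begin{cases}h_e,&d_e\in S,\\ \rho_e,&d_e\notin S.\end{cases}\tag{1}$$

This is the estimate of $E[f(x)\mid x_S]$ that Tree SHAP explains. The SHAP values are $\phi_i(f_x)$, where for any set function $g$

$$\phi_i(g)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(M-|S|-1)!}{M!}\,\bigl[g(S\cup\{i\})-g(S)\bigr].\tag{2}$$

We use only four standard properties [14]:

- **Linearity.** $\phi_i(g)$ is linear in $g$.
- **Null features.** If $g$ does not depend on $i$, then $\phi_i(g)=0$.
- **Symmetry.** If exchanging $i$ and $k$ leaves $g$ unchanged, then $\phi_i(g)=\phi_k(g)$.
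- **Local accuracy.** $\sum_i\phi_i(g)=g(N)-g(\emptyset)$.

The first three can be read off Equation 2. For the fourth, the coefficient of $S$ is the fraction of orderings of $N$ in which the predecessors of $i$ are exactly $S$. In each ordering the increments add up to $g(N)-g(\emptyset)$.

## 3 Fast SHAP values by adding one factor at a time

### 3.1 Writing a leaf as a product

Let $s_i$ be the set function that equals $1$ if $i\in S$ and $0$ otherwise. Fix a leaf $\ell$. For each feature $i$ on its path, let $z_i$ and $o_i$ be the products of $\rho_e$ and of $h_e$, respectively, over the path edges that test $i$. The leaf's term in Equation 1 is

$$v_\ell\prod_i\bigl(z_i+(o_i-z_i)s_i\bigr).$$

A factor with $o_i=z_i$ is constant. Any other factor equals $(o_i-z_i)(s_i+c_i)$, where $c_i=z_i/(o_i-z_i)$. Collecting the constants into a number $\gamma$, the term becomes

$$g=\gamma\prod_{i\in A}(s_i+c_i),\qquad |A|\le D.\tag{3}$$

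By linearity it suffices to compute the SHAP values of these products.

### 3.2 Computing SHAP values in $O(TLD^2)$ time

Suppose we multiply $g$ by a factor for a new feature $k$. If $c_k$ were equal to $c_i$, then $i$ and $k$ would receive equal credit. Changing $c_k$ only adds a multiple of $g$, whose values we already know.

**Lemma 1.** *Let $g$ be as in Equation 3, let $k\notin A$, and let $g'=g\cdot(s_k+c_k)$. Then*

$$\phi_i(g')=\phi_k(g')+(c_k-c_i)\,\phi_i(g)\qquad\text{for all }i\in A,\tag{4}$$

$$(|A|+1)\,\phi_k(g')=g'(N)-g'(\emptyset)-\sum_{i\in A}(c_k-c_i)\,\phi_i(g).\tag{5}$$

*Proof.* For $i\in A$, write

$$g'=g\cdot(s_k+c_i)+(c_k-c_i)\,g.$$

The first term is symmetric in $i$ and $k$, so it gives them equal values. The second gives $(c_k-c_i)\phi_i(g)$ to $i$ and nothing to $k$. This proves Equation 4. Features outside $A\cup\{k\}$ are null in $g'$, so substituting Equation 4 into local accuracy gives Equation 5. ∎

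Algorithm 1 applies the lemma to each factor in turn, with the features of $A$ numbered $1,\dots,n$.

**Algorithm 1.** SHAP values of $\gamma(s_1+c_1)\cdots(s_n+c_n)$

```
y ← γ;  b ← γ
for k = 1, …, n:
    y ← (1 + c[k])·y;   b ← c[k]·b
    φ[k] ← ( y − b − Σ_{i<k} (c[k] − c[i])·φ[i] ) / k
    for each i < k:  φ[i] ← φ[k] + (c[k] − c[i])·φ[i]
return φ
```

*Proof of Theorem 1.* After round $k$, the numbers $y$ and $b$ are the values at $N$ and $\emptyset$ of $\gamma\prod_{i\le k}(s_i+c_i)$. By Lemma 1 and induction from $A=\emptyset$, the array holds the SHAP values of this product. The algorithm takes $O(n^2)$ time and $O(n)$ memory.

Traverse each tree depth first, keeping the current path on a stack. At each leaf, group the path's edges by feature to obtain Equation 3, run Algorithm 1, and add its results to the output. Each of the at most $TL$ leaves costs $O(D^2)$ time. The stack, the workspace and the output take $O(D+M)$ memory. ∎

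This completes the proof of the main theorem. The next two results are further uses of the same lemma.

### 3.3 Computing SHAP values in $O(TLD)$ time

Adjacent nodes share all but one factor, so we need not start again at every leaf. To move between them we must also be able to remove a factor.

**Lemma 2.** *In the setting of Lemma 1, the SHAP values of either of $g$ and $g'$ can be computed from those of the other in $O(|A|+1)$ time.*

*Proof.* Both products can be evaluated at $N$ and $\emptyset$ within this time. Lemma 1 then takes us from $g$ to $g'$. In the other direction, Equation 4 determines $\phi_i(g)$ for each $i\in A$ with $c_i\ne c_k$. Any remaining features of $A$ all have $c_i=c_k$, so they are interchangeable in $g$. They therefore share equally what is left of $g(N)-g(\emptyset)$. ∎

**Theorem 2.** *The SHAP values of the ensemble can be computed exactly in $O(TLD)$ time and $O(D+M)$ memory.*

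*Proof.* During the traversal, keep a list of the features on the current path with their pairs $(z_i,o_i)$. Keep also the SHAP values of

$$p=\prod_{i:\,o_i\ne z_i}(s_i+c_i),$$

starting from $p=1$ at the root. Descending an edge creates or changes one pair. We record that change on the stack and reverse it on returning. Either move removes at most one factor from $p$ and adds at most one, so it costs $O(D)$ by Lemma 2.

At a leaf, compute $\gamma$ from the list and add $\gamma\,\phi_i(p)$ to the output for each feature $i$ of $p$. This also costs $O(D)$. Each tree has fewer than $2L$ edges, and the list and the stack take $O(D)$ memory. ∎

## 4 SHAP interaction values

For $i\ne j$, the SHAP interaction value of [2] is

$$\Phi_{i,j}(g)=\sum_{S\subseteq N\setminus\{i,j\}}\frac{|S|!\,(M-|S|-2)!}{2\,(M-1)!}\,\nabla_{ij}(S),\tag{6}$$

where $\nabla_{ij}(S)=g(S\cup\{i,j\})-g(S\cup\{i\})-g(S\cup\{j\})+g(S)$. The main effects are $\Phi_{i,i}=\phi_i-\sum_{j\ne i}\Phi_{i,j}$. The method of [2] computes this matrix in $O(TMLD^2)$ time, and a quadrature method appears in [8]. In our setting each column of a leaf's matrix costs one removal.

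**Corollary 3.** *All SHAP interaction values of $f_x$ can be accumulated into a zeroed $M\times M$ matrix in $O(TLD^2)$ time.*

*Proof.* By linearity, consider one product $g$ as in Equation 3. Its matrix vanishes outside $A\times A$. For $j\in A$, write $g=q\cdot(s_j+c_j)$, so that $\nabla_{ij}(S)=q(S\cup\{i\})-q(S)$. Equation 6 is then half the SHAP value of $i$ in $q$, taken over the feature set $N\setminus\{j\}$. Algorithm 1 returns the same values over this set as over $N$, since it reads only $\gamma$ and the factors. Hence

$$\Phi_{i,j}(g)=\tfrac12\,\phi_i(q)\qquad(i\ne j).$$

Compute $\phi(g)$ by Algorithm 1, apply Lemma 2 to a copy of it for each $j\in A$, and fill in the diagonal. This takes $O(D^2)$ time per leaf. ∎

## 5 Examples and comparison

### 5.1 A leaf with three features

Take a leaf of value $-12$ whose pairs $(z_i,o_i)$ are $(\tfrac12,1)$, $(\tfrac23,1)$ and $(\tfrac12,0)$. Its term is $g=(s_1+1)(s_2+2)(s_3-1)$, and Algorithm 1 runs as follows.

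| $k$ | $c_k$ | $y-b$ | $(c_k-c_i)\phi_i$ for $i<k$ | new values |
|---|---|---|---|---|
| 1 | $1$ | $1$ | none | $1$ |
| 2 | $2$ | $4$ | $1$ | $\tfrac52,\ \tfrac32$ |
| 3 | $-1$ | $2$ | $-5,\ -\tfrac92$ | $-\tfrac76,\ -\tfrac23,\ \tfrac{23}6$ |

As a check, expand

$$g=s_1s_2s_3-s_1s_2+2s_1s_3+s_2s_3-2s_1-s_2+2s_3-2.$$

Dividing the coefficient of each nonconstant monomial equally among its features gives the same three numbers.

### 5.2 The cough and fever model

Model B of [2] has two nonzero leaves, with values $90$ and $10$. When both symptoms are present,

$$f_x=22.5\,(s_C+1)(s_F+1)-2.5\,(s_C+1)(s_F-1).$$

Algorithm 1 gives (Cough, Fever) the values $(33.75,\,33.75)$ from the first leaf and $(1.25,\,-3.75)$ from the second. The totals $(35,\,30)$ account for the rise from the expected output $25$ to the prediction $90$.

### 5.3 Comparison with current proofs

The table lists what each argument uses after the common step of Section 3.1.

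| Argument | Formula for one leaf | All of a leaf's values in $O(D^2)$ | Reaching $O(TLD)$ |
|---|---|---|---|
| Subset sizes and polynomials [2, 3, 4, 6] | Reduction of the weights to the path's features, then grouping subsets by size | Unwinding, polynomial division, or divide and conquer | In [4]: degree padding, telescoping, subtree sums, interpolation |
| Integrals [7, 8, 9] | Beta integral for the weights, then factoring the integrand | Exact quadrature and shared leave-one-out products | Subtree sums corrected for repeated features |
| This paper | Lemma 1 | Nothing further | Lemma 1 read backwards |

The earlier arguments derive a formula for one feature and then need a second idea to share work among features. Lemma 1 produces all the values together. The factorial weights enter the proof of Theorem 1 only through the four standard properties.

Like Theorem 1 in its original form, these results concern exact arithmetic. We make no claim about floating-point accuracy. In particular, Lemma 2 divides by differences that may be small, and numerical stability is one reason to use quadrature in practice [7, 9].

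## 6 Conclusion

Each leaf contributes a product with one factor per feature. When a factor is added, symmetry fixes the differences between the new SHAP values and local accuracy fixes their sum. This is enough to prove the Tree SHAP theorem. Reversing the same step gives the $O(TLD)$ bound and the pairwise interaction values.
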